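# How Many Nonstationary Sources Can Differential Blind Source Separation Identify?

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider instantaneous mixtures of $K$ independent nonstationary sources and unknown stationary noise, observed by $P$ sensors in two time windows with i.i.d. samples in each. The differential method of Thomas, Deville, and Hosseini handles $K=P$ when the sources have positive differential powers and nonzero differential kurtoses. We determine how far any method can raise $K$ under these hypotheses, the goal being to find the mixing columns of the nonstationary sources. For columns in general position, the exact worst-case limit is $2P-2$. With $T$ windows and kurtosis profiles in general position, it is $\min\{2P-3+\lceil T/2\rceil,\,4P-4\}$. Beyond it, two models with no column of interest in common can produce exactly the same data. Our counterexamples have tails $\exp(-c|x|^{4/3})$, and this exponent is critical: with lighter tails, two windows identify any number of sources. We also find the cost of exceeding $2P-2$. Fix the dimensions, conditioning, and accuracy, and bound the eighth moment of the noise. For tails $\exp(-|x|^\gamma)$ with $\gamma>4/3$, and differential powers and kurtoses of magnitude at least $\kappa$, the logarithm of the minimax sample size is of order $\kappa^{-\gamma/(3\gamma-4)}\log(1/\kappa)$ as $\kappa\to0$. For $K\le 2P-2$, the sample size itself is of order $\kappa^{-2}$.

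## I. INTRODUCTION

In underdetermined blind source separation (BSS), $P$ sensors record mixtures of $N>P$ sources. Differential BSS [1], [2] divides these sources into $K$ nonstationary sources of interest and a stationary remainder, regarded as noise. In time window $t$, the observation reads

$$\mathbf x_t=\sum_{j=1}^K \mathbf a_j s_{jt}+\mathbf b, \tag{1}$$

where the law of $\mathbf b$ does not depend on $t$. Subtracting the cumulants of two windows removes $\mathbf b$. Thomas, Deville, and Hosseini [1] built fast fixed-point algorithms on the second- and fourth-order differences. They require $K=P$, positive differential powers, and nonzero differential kurtoses.

For $K>P$, a linear combination of the sensors cannot in general isolate a source of interest, but one may still hope to find the columns $\mathbf a_j$. Ordinary independent component analysis (ICA) suggests that $K$ can be arbitrary: pairwise noncollinear columns of non-Gaussian sources are identifiable regardless of their number [3], [4] (see [5] for one Gaussian source). Limits met by fourth-order algorithms in ICA thus come from ignoring higher orders. We show that the differential problem behaves differently.

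Several works address related models. Square mixtures are studied with group-wise stationary noise in [6], and with Gaussian sources in several environments in [7]. Ge and Zou [8] use cumulants to separate shared and specific components of data sets. Closest to our question, Wang, Maraj, and Seigal [9] give sufficient conditions for identifying generic foreground and background columns from fourth-order cumulant tensors. Such conditions leave open whether the full distributions allow more. For a single window, exponential sample-size lower bounds are known as the number of sources grows [10], [11], but the models there remain identifiable.

Our contributions are as follows.

1) Under the hypotheses of [1], its two differential statistics contain all the information that can be guaranteed. Parameter sets that they do not distinguish are realized by models with identical observation laws (Theorem 1).
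2) This gives the exact worst-case limit on $K$ for columns and kurtosis profiles in general position, with any number of windows (Theorem 2). For two sensors and two windows, the value $K=2$ of [1] cannot be improved for any mixing matrix.
3) The limit disappears for tails lighter than $\exp(-|x|^{4/3})$ (Theorem 3). We obtain matching bounds on the logarithm of the sample size then needed (Theorem 4).

The obstruction is that a *quotient* of characteristic functions can be the exponential of a quartic polynomial, which Marcinkiewicz's theorem forbids for a single one. The existence of such quotients is classical; to our knowledge it goes back to Gol'dberg [12]. Polynomial ambiguities in the source laws of a known mixture are studied in [3] and [13]. We do not claim this mechanism. Our contribution is the sharp source counts, tail exponent, and sample sizes that it dictates for differential BSS. Growth conditions on characteristic functions also appear in deconvolution with unknown noise [14], and quantitative Marcinkiewicz theorems for one law are given in [15] and [16].

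Section II establishes the limit on $K$, and Section III treats light tails and sample sizes. Section IV gives an explicit example with Laplacian sources, and Section V concludes. Four appendices contain the technical estimates.

## II. LIMIT ON THE NUMBER OF NONSTATIONARY SOURCES

### A. Mixing Model and Identifiability

Let $P\ge2$ and $T\ge2$. For each $t=1,\dots,T$, we observe i.i.d. copies of (1), independently across windows. The columns of interest $\mathbf a_j\in\mathbb R^P$ are pairwise noncollinear unit vectors, and form the matrix $\mathbf A$. The variables $s_{1t},\dots,s_{Kt},\mathbf b$ are independent and zero-mean, and the $s_{jt}$ have finite fourth moments. With $\mathrm{kurt}$ denoting the fourth cumulant, the differential powers and kurtoses are

$$p_{jt}=E\{s_{jt}^2\}-E\{s_{j1}^2\},\qquad \alpha_{jt}=\mathrm{kurt}(s_{jt})-\mathrm{kurt}(s_{j1}),\qquad t\ge2. \tag{2}$$

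We assume that all $p_{jt}$ are positive and that each *kurtosis profile* $\boldsymbol\alpha_j=(\alpha_{j2},\dots,\alpha_{jT})$ is nonzero. For $T=2$, these are the hypotheses of [1], and we drop the index $t$ from differential quantities.

Two models are *equivalent* if their observations have the same law in each window. The columns of a model are *identifiable* if every equivalent model with $K$ sources of interest has the same lines $\mathbb R\mathbf a_j$. A family of $K$ vectors of $\mathbb R^d$ is in *general position* if any $\min(d,K)$ of them are independent. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\varphi_{jt}$ and $\Phi_t$ be the characteristic functions of $s_{jt}$ and $\mathbf x_t$, and set $\psi_{jt}=\log\varphi_{jt}-\log\varphi_{j1}$ near zero. For small $\mathbf u$, the noise cancels in

$$\log\Phi_t(\mathbf u)-\log\Phi_1(\mathbf u)=\sum_{j=1}^K\psi_{jt}(\mathbf a_j^T\mathbf u). \tag{3}$$

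The Taylor coefficients of $\psi_{jt}$ of orders two and four are $-p_{jt}/2$ and $\alpha_{jt}/24$.

### B. Completeness of the Differential Power and Kurtosis

Our construction starts from the characteristic function of a Gaussian variable with half-normal variance,

$$F(\omega)=\sqrt{2/\pi}\int_0^\infty e^{-v^2/2-v\omega^2/2}\,dv. \tag{4}$$

The following lemma is proved in Appendix A.

**Lemma 1.** *There are $\beta_0,c_1,C_1>0$ such that, for $0\le\beta\le\beta_0$ and $0\le p\le1$, the function $F(\omega)e^{-\beta\omega^4-p\omega^2/2}$ is the characteristic function of an even density $f$ satisfying*

$$c_1e^{-C_1|x|^{4/3}}\le f(x)\le C_1e^{-c_1|x|^{4/3}}. \tag{5}$$

**Theorem 1.** *Two parameter sets $(\mathbf a_j,p_{jt},\alpha_{jt})$ and $(\mathbf a'_j,p'_{jt},\alpha'_{jt})$ as in Section II-A, with $K$ columns each, belong to some pair of equivalent models if and only if, for all $t\ge2$ and all $\mathbf u$,*

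$$\sum_jp_{jt}(\mathbf a_j^T\mathbf u)^2=\sum_jp'_{jt}(\mathbf a_j'^T\mathbf u)^2,\qquad \sum_j\alpha_{jt}(\mathbf a_j^T\mathbf u)^4=\sum_j\alpha'_{jt}(\mathbf a_j'^T\mathbf u)^4. \tag{6}$$

*In that case, each model can be taken to be a mixture of $2K$ independent symmetric sources, $K$ of them stationary, with densities $O(\exp(-c|x|^{4/3}))$.*

*Proof.* Necessity follows by expanding (3). For sufficiency, let $\bar\alpha$ be the largest of all $|\alpha_{jt}|$ and $|\alpha'_{jt}|$. Choose $\sigma>0$ such that $\sigma^4\ge\bar\alpha/(12\beta_0)$ and $\sigma^2$ is at least every differential power. Put $\chi(\omega)=F(\sigma\omega)e^{-\bar\alpha\omega^4/24}$. For $0\le p\le\sigma^2$ and $|\alpha|\le\bar\alpha$, Lemma 1 shows that

$$\chi(\omega)\exp(-p\omega^2/2+\alpha\omega^4/24) \tag{7}$$

is the characteristic function of $\sigma\xi$, for some $\xi$ with a density satisfying (5).

Place one source on each of the $2K$ vectors $\mathbf a_j,\mathbf a'_j$. In window 1, give all of them the characteristic function $\chi$. In the first model, the sources on the $\mathbf a'_j$ keep this law and form the noise, while the source on $\mathbf a_j$ has the law (7) with $(p,\alpha)=(p_{jt},\alpha_{jt})$ in window $t$. In the second model, exchange the primed and unprimed quantities.

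Both models have the same $\Phi_1$. In the first one,

$$\Phi_t(\mathbf u)=\Phi_1(\mathbf u)\exp\Big(-\frac12\sum_jp_{jt}(\mathbf a_j^T\mathbf u)^2+\frac1{24}\sum_j\alpha_{jt}(\mathbf a_j^T\mathbf u)^4\Big)$$

for all $\mathbf u$. By (6), the second has the same $\Phi_t$. ∎

Thus even a user who is given all $2K$ columns cannot tell which of them carry the sources of interest.

### C. Exact Limit for Any Number of Windows

**Theorem 2.** *Let $K^*=\min\{2P-3+\lceil T/2\rceil,\ 4P-4\}$, so that $K^*=2P-2$ for two windows.*

*a) If $K\le K^*$, the columns of every model whose columns and kurtosis profiles are in general position are identifiable.*

*b) If $K>K^*$, there are two equivalent models, both with columns and profiles in general position, that have no direction of interest in common. Their sources are as in Theorem 1. For $P=T=2$, the columns of the first model may be prescribed arbitrarily.*

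*Proof.* We use Kruskal's theorem in the form of [17]. Consider a sum of $K\ge2$ rank-one tensors of order at least three, in which any $k_i$ factors of mode $i$ are independent. If $\sum_i(k_i-1)\ge2K-1$, there is no other decomposition with $K$ terms.

By (6), equivalent models share the tensor $\sum_j\mathbf a_j^{\otimes4}\otimes\boldsymbol\alpha_j$. Kruskal's condition for it is

$$4\min(P,K)+\min(T-1,K)\ge2K+4,$$

which holds for $2\le K\le K^*$. The case $K=1$ is immediate. This proves a).

For b), we use a Vandermonde configuration; the sharpness of Kruskal's inequality for general tensors is shown in [18]. Take $0<\tau_1<\dots<\tau_{2K}$ and put

$$w_i=\prod_{l\ne i}(\tau_i-\tau_l)^{-1},\qquad \mathbf v_i=(1,\tau_i,\dots,\tau_i^{P-1})^T.$$

The sign of $w_i$ is $(-1)^i$. By Lagrange interpolation, $\sum_iw_ig(\tau_i)=0$ for every polynomial $g$ of degree at most $2K-2$. With $e_t=\min(t-2,K-1)$, assign to index $i$ the parameters

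$$\frac{\mathbf v_i}{\|\mathbf v_i\|},\qquad p_{it}=|w_i|\,\|\mathbf v_i\|^2\tau_i^{e_t},\qquad \alpha_{it}=|w_i|\,\|\mathbf v_i\|^4\tau_i^{e_t}. \tag{8}$$

Give the even indices to one model and the odd indices to the other. Columns and profiles are in general position, by the Vandermonde determinant.

The inequality $K>K^*$ implies $\min(T-2,K-1)+4(P-1)\le2K-2$. Hence $\sum_iw_i\tau_i^{e_t}(\mathbf v_i^T\mathbf u)^k=0$ for $k=2$ and $k=4$. This is (6), and Theorem 1 applies.

If $T=2$, then $e_t=0$ and the $\tau_i$ need not be positive. If also $P=2$, any $K$ distinct lines are spanned by vectors $(1,\tau)^T$ after a rotation. We take these as the even nodes and interlace the odd ones. ∎

For larger $P$, generic columns allow more sources. The next statement shows that the fourth-order count used in [9] is then a limit for all methods.

**Corollary 1.** *Let $T=2$, $P\ge6$, and $D=\binom{P+3}{4}$. The following hold for almost every $(\mathbf A,\alpha_1,\dots,\alpha_K)$ and all positive $p_j$. If $KP<D$, every model with these parameters has identifiable columns. If $KP>D$, some model with these parameters does not.*

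*Proof.* For $KP<D$ and $P\ge6$, a generic sum of $K$ fourth powers has a unique decomposition [19, Th. 1.1]. The first claim follows from (6).

Now let $KP>D$. Since $P\ge6$, we have $K\ge P(P+1)/2$. For almost every $\mathbf A$, the matrices $\mathbf a_j\mathbf a_j^T$ therefore span the symmetric matrices, and the tensors $\mathbf a_j^{\otimes4}$ have rank $\min(K,D)$. In particular, the first equation of (6) has a positive solution $p'$ for every $\mathbf A'$ near $\mathbf A$.

If $K\ge D$, the second equation likewise has a solution $\alpha'$ near $\alpha$ for every such $\mathbf A'$. If $K<D$, consider the analytic map $(\mathbf A,\alpha)\mapsto\sum_j\alpha_j\mathbf a_j^{\otimes4}$, whose domain has dimension $KP>D$. Outside a null set its rank is locally constant, so its fibers have positive dimension. The matrix $\mathbf A$ varies along them, because the $\mathbf a_j^{\otimes4}$ are independent.

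In both cases, (6) holds for some $\mathbf A'\ne\mathbf A$ arbitrarily close to $\mathbf A$, and Theorem 1 applies. ∎

## III. LIGHT-TAILED SOURCES AND SAMPLE SIZE

From now on, $T=2$.

### A. Identifiability of Any Number of Sources

We need two versions of classical arguments. The first is the finite-difference method of [3], with an error term.

**Lemma 2.** *Let $\mathbf e_1,\dots,\mathbf e_L$ be unit vectors, $L\ge2$, with $\mathbf e_1$ at distance at least $\delta>0$ from each line $\mathbb R\mathbf e_l$, $l\ge2$. Let $g_l$ be continuous functions with $g_1(0)=0$ and $|\sum_lg_l(\mathbf e_l^T\mathbf u)|\le\eta$ for $\|\mathbf u\|\le r$. Then some polynomial $Q$ of degree at most $L-2$, with $Q(0)=0$, satisfies $|g_1-Q|\le C_L\eta$ on $I=[-r\delta/3,r\delta/3]$.*

*Proof.* For $l\ge2$, choose $\mathbf h_l\perp\mathbf e_l$ with $\mathbf e_1^T\mathbf h_l=1$ and $\|\mathbf h_l\|\le1/\delta$. Take successive differences of the sum at $x\mathbf e_1$, with steps $y\mathbf h_2,\dots,y\mathbf h_L$. Only $g_1$ survives. If $x$ and $x+(L-1)y$ lie in $I$, all the points used have norm at most $r$, so $|\Delta_y^{L-1}g_1(x)|\le2^{L-1}\eta$.

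Whitney's theorem [20] states that a continuous function whose $k$th differences on an interval are bounded by $\eta'$ is within $C_k\eta'$ of a polynomial of degree less than $k$. Apply it, and subtract the value of the polynomial at zero. ∎

**Lemma 3.** *Let $\varphi$ be entire with $\varphi(0)=1$, and let $Q(z)=\sum_{k\ge1}q_kz^k$ be a polynomial. If $|\varphi|\le e^M$ and $|\varphi e^Q|\le e^M$ on $|z|=R$, then $|q_k|R^k\le4M$ for all $k$.*

*Proof.* On the circle, $M-\log|\varphi|$ is nonnegative and at least $\mathrm{Re}\,Q$. Its mean is at most $M$, by Jensen's formula. Since $\mathrm{Re}\,Q$ has mean zero, $|\mathrm{Re}\,Q|$ has mean at most $2M$. Finally, $q_kR^k$ is twice the $k$th Fourier coefficient of $\mathrm{Re}\,Q$. ∎

**Theorem 3.** *Suppose that $E\{\exp(\lambda|s_{jt}|^{4/3})\}<\infty$ for all $\lambda>0$ and all $j,t$. Then the columns are identifiable, for every $K$ and every noise law.*

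*Proof.* Suppose that $\mathbf a_j$ is collinear with no column of interest of an equivalent model. Subtract the two identities (3) and apply Lemma 2 with $\eta=0$. Then $\psi_j$ equals a polynomial $Q$ near zero, with $q_4=\alpha_j/24$.

The inequality $|zs|\le\lambda|s|^{4/3}+\lambda^{-3}|z|^4$ shows that $\varphi_{j1}$ and $\varphi_{j2}$ are entire and bounded by $\exp(o(R^4))$ on $|z|=R$. By analytic continuation, $\varphi_{j2}=\varphi_{j1}e^Q$ everywhere. Letting $R\to\infty$ in Lemma 3 gives $q_4=0$, a contradiction. Hence the other model contains all $K$ lines. ∎

By Theorem 2b), the words "for all $\lambda$" cannot be replaced by "for some $\lambda$."

*Remark.* The counterexamples necessarily change the shape of the source laws. Suppose instead that $s_{j2}$ is distributed as $gs_{j1}$, with $g>1$. If $\psi_j$ were a polynomial $Q$ near zero, then so would be $\log\varphi_{j1}(\omega)=\sum_{k\ge1}Q(g^{-k}\omega)$. The source would be Gaussian by Marcinkiewicz's theorem [21, Th. 3.17], contradicting $\alpha_j\ne0$. The proof above thus also gives identifiability for pure gain changes, without a tail condition.

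### B. Minimax Sample Size

Fix $P,K\ge2$, a tail exponent $\gamma\in(0,\infty]$, and $\delta,\varepsilon>0$. Let $\mathcal M_\kappa$ be the class of models such that:

- any $\min(P,K)$ columns of $\mathbf A$ have smallest singular value at least $\delta$;
- $E\{\exp(|s_{jt}|^\gamma)\}\le2$, which for $\gamma=\infty$ means $|s_{jt}|\le1$;
- $E\{\|\mathbf b\|^8\}\le1$;
- $p_j\ge\kappa$ and $|\alpha_j|\ge\kappa$ for all $j$.

Measure the distance between two lines by the sine of their angle, and let $d(\mathbf A,\mathbf A')$ be the Hausdorff distance between the two sets of column lines. Let $n^*(\kappa)$ be the least number of samples per window for which some estimator achieves $d(\hat{\mathbf A},\mathbf A)\le\varepsilon$ with probability at least $3/4$, for every model in $\mathcal M_\kappa$.

**Theorem 4.** *There is $\delta_0(P,K)>0$ such that the following hold for $\delta,\varepsilon\le\delta_0$ and all sufficiently small $\kappa$. The implied constants depend only on $P,K,\gamma,\delta,\varepsilon$.*

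*a) If $K\le2P-2$, then $n^*(\kappa)\asymp\kappa^{-2}$.*

*b) If $K\ge2P-1$ and $\gamma\le4/3$, then $n^*(\kappa)=\infty$.*

*c) If $K\ge2P-1$ and $\gamma>4/3$, then*

$$\log n^*(\kappa)\asymp\kappa^{-\theta}\log(1/\kappa),\qquad \theta=\frac{\gamma}{3\gamma-4}, \tag{9}$$

*with $\theta=1/3$ for $\gamma=\infty$.*

For instance, $\theta=1$ for tails of Gaussian type, and $\theta$ diverges as $\gamma$ decreases to $4/3$. Part a) is proved in Appendix D, and parts b) and c) below.

### C. Proof of the Lower Bounds

Let $\mathbf A,\mathbf A'$ be the matrices given by (8) with $\tau_i=i$. Choose $\delta_0<d(\mathbf A,\mathbf A')/2$ so small that both meet the singular value condition with $\delta=\delta_0$. A successful estimator then distinguishes any two models in $\mathcal M_\kappa$ with these matrices. The total variation distance between the laws of their full data sets must therefore be at least $1/2$.

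Let $K\ge2P-1$. Multiply all the $p_i$ and $\alpha_i$ in (8) by a common factor so that their minimum is $\kappa$. In the proof of Theorem 1, we may then take $\sigma=C\kappa^{1/4}$. Every source has the form $\sigma\xi$, where the density of $\xi$ satisfies (5). If $\gamma\le4/3$ and $\kappa$ is small, both equivalent models lie in $\mathcal M_\kappa$. This proves b).

For $\gamma>4/3$, we cut the tails while preserving many moments. The next lemma is proved in Appendix B.

**Lemma 4.** *There is a constant $L$ such that, for every density $f$ satisfying (5) and every integer $m\ge1$, some density $f_m\le2f$ supported on $[-Lm^{3/4},Lm^{3/4}]$ has the same moments as $f$ up to order $m$.*

Take $m=\lfloor c_0\kappa^{-\theta}\rfloor$, with $c_0$ small. In both models, replace each $\xi$ by a variable $\xi_m$ with density $f_m$. The noise remains stationary, and the differential parameters are unchanged since $m\ge4$ for small $\kappa$. For finite $\gamma$,

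$$|\sigma\xi_m|^\gamma\le\sigma^\gamma(Lm^{3/4})^{\gamma-4/3}|\xi_m|^{4/3}\le Cc_0^{(3\gamma-4)/4}|\xi_m|^{4/3}.$$

Since $f_m\le2f$, the tail condition holds for small $c_0$. For $\gamma=\infty$, it follows from $|\sigma\xi_m|\le Cc_0^{3/4}$.

In both models, add to each sensor an independent stationary noise source with density proportional to $(\sin(\Lambda x)/x)^{10}$. For a large constant $\Lambda$, the condition $E\{\|\mathbf b\|^8\}\le1$ holds. The characteristic functions of the observations now vanish outside a ball of fixed radius $W$.

For $|\omega|\le W$, Taylor's formula and the matching moments give

$$\big|E\{e^{i\omega\sigma\xi_m}\}-E\{e^{i\omega\sigma\xi}\}\big|\le\frac{3(\sigma W)^{m+1}E\{|\xi|^{m+1}\}}{(m+1)!}\le C(\sigma W)^{m+1}=:\eta,$$

because $E\{e^{|\xi|}\}\le C$. The models were equivalent before truncation. Their observation characteristic functions, and hence their densities, therefore differ by at most $C\eta$.

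The second moments are bounded, so splitting the integral at radius $\varrho$ bounds the total variation per sample by $C\eta\varrho^P+C\varrho^{-2}$. Taking $\varrho=\eta^{-1/(P+2)}$ yields $n^*\ge c\,\eta^{-2/(P+2)}$. Since $\log(1/\eta)\ge cm\log(1/\kappa)$, the lower bound in (9) follows.

### D. Proof of the Upper Bound

Let $\gamma>4/3$ and $\gamma^*=\gamma/(\gamma-1)\in[1,4)$. By Young's inequality, the characteristic function of every source of interest is entire and satisfies

$$|\varphi(z)|\le2\exp(|z|^{\gamma^*}). \tag{10}$$

Fix $r\in(0,1]$, uniformly over the class, such that $|\varphi(z)-1|\le1/2$ for complex $|z|\le r$ and $|\Phi_t(\mathbf u)-1|\le1/2$ for $\|\mathbf u\|\le r$. Appendix C proves the following quantitative form of the argument for Theorem 3.

**Lemma 5.** *Fix an integer $d\ge4$ and $r'\in(0,r]$. There is a constant $C_*$ with the following property. Let $\varphi_1,\varphi_2$ be the characteristic functions of two sources in the tail class, with differential kurtosis $\alpha$, and let $\psi=\log\varphi_2-\log\varphi_1$. Suppose that $m\ge C_*$ and*

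$$|\psi-Q|\le\exp(-C_*m\log m)\quad\text{on }[-r',r']$$

*for a polynomial $Q$ of degree at most $d$ with $Q(0)=0$. Then $|\alpha|\le C_*m^{-1/\theta}$.*

Suppose that two models in $\mathcal M_\kappa$ have $d(\mathbf A,\mathbf A')>\varepsilon$, while $|\Phi_t-\Phi'_t|\le\eta$ on $\|\mathbf u\|\le r$ for $t=1,2$. After relabeling, $\mathbf a_1$ is at distance at least $\min(\delta,\varepsilon)$ from the lines of the other $2K-1$ columns. The two versions of (3) differ by at most $4\eta$. By Lemma 2, $\psi_1$ is within $C\eta$ of a polynomial of degree at most $2K-2$ on a fixed interval.

Take $m=(2C_*/\kappa)^\theta$ and $\eta=\exp(-C'\kappa^{-\theta}\log(1/\kappa))$, with $C'$ large. Lemma 5 gives $|\alpha_1|\le\kappa/2$, a contradiction. Hence any two models whose characteristic functions are within this $\eta$ on the ball satisfy $d(\mathbf A,\mathbf A')\le\varepsilon$.

With probability at least $3/4$, both empirical characteristic functions are within $Cn^{-1/4}$ of the true ones on the ball. Indeed, Markov's inequality bounds their Lipschitz constants with probability at least $7/8$, and Hoeffding's inequality applies on a grid of mesh $n^{-1/4}$. Select a model of $\mathcal M_\kappa$ that fits both within $2Cn^{-1/4}$, taking it from a fixed countable dense family to ensure measurability. This estimator succeeds when $3Cn^{-1/4}\le\eta$, which proves the upper bound in (9). ∎

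## IV. AN EXPLICIT EXAMPLE WITH TWO SENSORS

Take six unit columns at the angles $0^\circ,30^\circ,\dots,150^\circ$. In window 1, let all six sources be Laplacian, with characteristic function $1/(1+\omega^2)$. In window 2, change three of them to

$$\frac{\exp(-\omega^2/2-\beta\omega^4)}{1+\omega^2}. \tag{11}$$

This is a characteristic function for small $\beta>0$. To see it, let $k_0$ be the inverse Fourier transform of $e^{-\omega^4}$. It has integral one and satisfies (13) below, by the same proof. The Laplacian density $\ell$ obeys $|\ell(x-y)-\ell(x)|\le(e^{|y|}-1)\ell(x)$. Therefore

$$\int\ell(x-\beta^{1/4}y)k_0(y)\,dy\ge\ell(x)\Big(1-\int|k_0(y)|\big(e^{\beta^{1/4}|y|}-1\big)dy\Big)>0$$

for small $\beta$. A further Gaussian convolution gives (11). Each modified source has $p=1$ and $\alpha=-24\beta$.

Three columns spaced by $60^\circ$ satisfy $\sum_j(\mathbf a_j^T\mathbf u)^2=\frac32\|\mathbf u\|^2$ and $\sum_j(\mathbf a_j^T\mathbf u)^4=\frac98\|\mathbf u\|^4$. Whether we modify the sources at $0^\circ,60^\circ,120^\circ$ or those at $30^\circ,90^\circ,150^\circ$, we obtain

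$$\Phi_2(\mathbf u)=\Phi_1(\mathbf u)\exp\big(-\tfrac34\|\mathbf u\|^2-\tfrac98\beta\|\mathbf u\|^4\big).$$

The power of three sources has risen by half, yet no amount of data reveals which three. Equal spacing is also used in [11] to cancel low-order cumulant information. Here the cancellation holds at every order.

## V. CONCLUSION

Under the hypotheses of [1], and with i.i.d. samples in each window, the differential power and kurtosis decide worst-case identifiability. For columns in general position, the number of sources of interest can be raised from $P$ to $2P-2$ and no further. Additional windows with general-position profiles raise this limit to at most $4P-4$. Tails lighter than $\exp(-|x|^{4/3})$ remove the limit, but for weak nonstationarity the sample size then grows as in (9). These are worst-case results about identifying the columns. They leave room for methods that exploit pure gain changes or temporal dependence within the windows.

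## APPENDIX A
## POSITIVITY OF THE SOURCE DENSITIES

We prove Lemma 1, first for $p=0$. The function $F$ is the characteristic function of

$$f_0(x)=\frac1\pi\int_0^\infty v^{-1/2}e^{-v^2/2-x^2/(2v)}\,dv.$$

This density satisfies bounds of the form (5). For the upper bound, use $v^2/4+x^2/(2v)\ge c|x|^{4/3}$. For the lower bound, restrict $v$ to $[w,w+1]$ with $w=\max(1,|x|^{2/3})$.

Completing the square in (4) gives

$$F(\omega)=\sqrt{2/\pi}\;e^{\omega^4/8}\int_{\omega^2/2}^\infty e^{-y^2/2}\,dy.$$

Let $\beta\le3/32$ and $\rho=\sqrt{1-8\beta}\in[1/2,1]$. Comparing this formula at $\omega$ and at $\sqrt\rho\,\omega$ yields

$$F(\omega)e^{-\beta\omega^4}=F(\sqrt\rho\,\omega)-\frac1{\sqrt{2\pi}}\int_\rho^1\omega^2e^{-(v^2-\rho^2)\omega^4/8}\,dv. \tag{12}$$

Let $k$ be the inverse Fourier transform of $\omega^2e^{-\omega^4}$. Shift the contour of integration by $y>0$ into the half-plane where $e^{-i\omega x}$ decays. Since $\mathrm{Re}(\omega\pm iy)^4\ge\omega^4/2-17y^4$, we get $|k(x)|\le C(1+y^2)\exp(17y^4-|x|y)$. The choice $y=(|x|/34)^{1/3}$ gives

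$$|k(x)|\le Ce^{-c|x|^{4/3}}. \tag{13}$$

The inverse transform of $\omega^2e^{-\tau\omega^4}$ is $\tau^{-3/4}k(\tau^{-1/4}x)$. Substitute $\tau=(v^2-\rho^2)/8\in(0,\beta]$ in (12). The inverse transform of the last term is then at most

$$C\int_0^\beta\tau^{-3/4}e^{-c\tau^{-1/3}|x|^{4/3}}d\tau\le C\beta^{1/4}e^{-c\beta^{-1/3}|x|^{4/3}}$$

in absolute value. For small $\beta$, this is at most half of $\rho^{-1/2}f_0(x/\sqrt\rho)$ at every $x$. The inverse transform of (12) is thus an even probability density satisfying bounds of the form (5).

Convolution with a centered Gaussian of variance $p\le1$ preserves such bounds uniformly. For the upper bound, use $|x-y|^{4/3}\ge|x|^{4/3}/2-|y|^{4/3}$. For the lower bound, restrict the Gaussian variable to $[-1,1]$. ∎

## APPENDIX B
## TRUNCATION WITH MATCHING MOMENTS

We prove Lemma 4 by a Legendre polynomial correction, a device also used in [22]. Put $Y=m^{3/4}$ and let $\ell_k$ be the Legendre polynomials. The kernel

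$$H(x,y)=\sum_{k=0}^m\frac{2k+1}{2Y}\,\ell_k(x/Y)\,\ell_k(y/Y)$$

satisfies $\int_{-Y}^Yg(x)H(x,y)\,dx=g(y)$ for all real $y$ and all polynomials $g$ of degree at most $m$. For $L\ge1$, define

$$h(x)=\mathbf 1_{\{|x|\le Y\}}\int_{|y|>LY}H(x,y)f(y)\,dy,\qquad f_m=f\,\mathbf 1_{[-LY,LY]}+h.$$

Then $f_m$ and $f$ have the same moments of orders $0,\dots,m$.

We have $|\ell_k|\le1$ on $[-1,1]$ and $|\ell_k(z)|\le(2|z|)^k$ for real $|z|\ge1$. By (5),

$$|h(x)|\le C_1(m+1)^2\int_L^\infty\big(2ze^{-c_1z^{4/3}}\big)^m\,dz.$$

For large $L$, the integrand is at most $e^{-mz}$. The right-hand side is then at most $c_1e^{-C_1m}$, for every $m\ge1$. By (5), this is at most $f(x)$ on $[-Y,Y]$. Hence $0\le f_m\le2f$. ∎

## APPENDIX C
## STABILITY OF THE DIFFERENTIAL KURTOSIS

We prove Lemma 5. Write $\eta=\exp(-C_*m\log m)$, $Q(z)=\sum_{k=1}^dq_kz^k$, and $R_0=m^{1/\gamma^*}\le m$. Let $R$ be the largest radius in $[0,R_0]$ such that

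$$\sum_k|q_k|R^k\le9dm. \tag{14}$$

Since $|\psi|\le2\log2$, the polynomial $Q$ is bounded by $3$ on $[-r',r']$. Its coefficients are therefore bounded by a constant, and $R\ge1$ for large $m$.

*Step 1: Extension to the disc.* Put $G=\varphi_2-\varphi_1e^Q$. By (10) and (14), $|G|\le B:=e^{Cm}$ on $|z|\le4R$, where $C$ does not depend on $C_*$. On $[-r',r']$, we have $|G|=|\varphi_2|\,|1-e^{Q-\psi}|\le2\eta$.

Let $G_J$ be the Taylor polynomial of $G$ of degree $J$. Cauchy's estimates bound $|G-G_J|$ by $B4^{-J}$ on $|z|\le R$, and by $B(r'/4R)^J$ on $[-r',r']$. By Bernstein's inequality, a polynomial of degree $J$ bounded by $1$ on $[-r',r']$ is bounded by $(3R/r')^J$ on $|z|\le R$. Hence

$$|G(z)|\le2\eta(3R/r')^J+2B(3/4)^J,\qquad |z|\le R.$$

Take $J=\lceil C_2m\rceil$, with $C_2$ so large that the second term is at most $e^{-m}/2$. Since $R\le m$, the first term is also at most $e^{-m}/2$ if $C_*$ is large. Thus $|G|\le e^{-m}$ on $|z|\le R$.

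*Step 2: Bound on the coefficients.* By (10) and Step 1, both $|\varphi_1|$ and $|\varphi_1e^Q|$ are at most $e^{2m}$ on $|z|=R$. Lemma 3 gives $|q_k|R^k\le8m$ for all $k$. The inequality (14) is therefore strict, which forces $R=R_0$. Consequently,

$$|q_4|\le8m^{1-4/\gamma^*}=8m^{-1/\theta}.$$

*Step 3: Return to the kurtosis.* On $|z|\le r$, we have $|e^{Q-\psi}-1|=|G/\varphi_2|\le2e^{-m}$. Since $Q-\psi$ is continuous and vanishes at zero, $|Q-\psi|\le4e^{-m}$ on this disc. Cauchy's estimate gives $|q_4-\alpha/24|\le4r^{-4}e^{-m}$. With Step 2, this proves the lemma. ∎

## APPENDIX D
## SAMPLE SIZE FOR AT MOST $2P-2$ SOURCES

*Upper bound.* The tensor $\mathcal T=\sum_j\alpha_j\mathbf a_j^{\otimes4}$ is the difference between the fourth-order cumulant tensors of the two windows. Since eighth moments are bounded, sample cumulants estimate it within $Cn^{-1/2}$ with probability at least $3/4$. We show that

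$$d(\mathbf A,\mathbf A')>\varepsilon\quad\Longrightarrow\quad\|\mathcal T-\mathcal T'\|\ge c\kappa. \tag{15}$$

Selecting a model whose tensor fits the estimate, as in Section III-D, then succeeds with $n=C\kappa^{-2}$.

After relabeling, $\mathbf a_1$ is at distance at least $\varepsilon$ from every line $\mathbb R\mathbf a'_j$. Split $\mathbf a_2,\dots,\mathbf a_K$ into two groups of at most $P-1$ vectors. By general position, neither span contains $\mathbf a_1$.

Modulo $\mathbf a_1$, any $k\ge1$ of the $\mathbf a'_j$ span a space of dimension at least $\max\{1,\min(k,P)-1\}$. This is at least $k/2$, because $k\le2P-2$. The Rado–Horn theorem [23] states that a family in which any $k$ vectors span at least $k/2$ dimensions splits into two independent sets. Hence the $\mathbf a'_j$ also split into two groups whose spans avoid $\mathbf a_1$.

For each of the four groups, choose a unit vector $\mathbf h_i$ orthogonal to it such that $\mathbf a_1^T\mathbf h_i$ is the distance from $\mathbf a_1$ to its span. Then

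$$(\mathcal T-\mathcal T')(\mathbf h_1,\mathbf h_2,\mathbf h_3,\mathbf h_4)=\alpha_1\prod_{i=1}^4\mathbf a_1^T\mathbf h_i.$$

Maximize this product of distances over the finitely many splittings into groups of size at most $P-1$. The maximum is positive. It is also continuous on the compact set of admissible pairs $(\mathbf A,\mathbf A')$, since each group is uniformly independent. It is thus bounded below, which proves (15).

*Lower bound.* Use the matrices of Section III-C and put one source on each of their $2K$ columns. Let each source take the values $\pm w$ with probability $q/2$ each, and zero otherwise, where $w=1/(2K)$. Its power is $qw^2$ and its kurtosis is $(q-3q^2)w^4$.

Take $q=1/2$, except for the sources of interest in window 2, where $q=1/2+\kappa w^{-4}$. The two choices of the sources of interest give two models in $\mathcal M_\kappa$ for small $\kappa$. The laws of their source vectors have Kullback–Leibler divergence $O(\kappa^2)$ per sample, and both models apply the same linear map to these vectors. Pinsker's inequality gives $n^*\ge c\kappa^{-2}$. ∎
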